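# Symmetric Multisecant Updates Are Self-Tuning: Asymptotically Optimal Stochastic Convergence with Unit Steps and a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quasi-Newton methods usually protect their curvature estimates with growing batches, Hessian-vector products or extra gradient evaluations. We show that the least-squares symmetric multisecant update needs none of these, provided its eigenvalues are confined to a crude interval and the step starts from the averaged iterate and gradient. With one noisy gradient per iteration and unit steps, the method converges from every starting point on every smooth strongly convex function. Under nondegenerate noise, its matrices converge to the Hessian and its last iterate attains the optimal asymptotic covariance. This extends the scalar Lai–Robbins theory of iterated least squares to gradient maps in any dimension. On noisy quadratics, the method also matches the classical conjugate gradient bound, with outliers at both ends of the spectrum, up to a logarithmic factor and an $O(1/N)$ term.

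## 1 Introduction

We want to minimize a smooth strongly convex function $f:\mathbb R^d\to\mathbb R$ from noisy gradients $g_k=\nabla f(x_k)+\xi_k$. If the Hessian $Q$ at the minimizer $x_\star$ were known, we would run the stochastic Newton iteration
$$x_{k+1}=x_k-\tfrac1{k+1}Q^{-1}g_k .\tag{1}$$
Its error is asymptotically normal with covariance $Q^{-1}\Sigma Q^{-1}/k$, where $\Sigma$ is the noise covariance. This is optimal in the local minimax sense (Duchi and Ruan, 2021).

A quasi-Newton method replaces $Q$ by a matrix fitted to secant equations
$$B(x_i-x_{i-1})\approx g_i-g_{i-1}.$$
With noise this looks unpromising. The left side tends to zero, while the error on the right side does not. Moreover, the steps depend on the estimate, so a wrong estimate could steer the method away from the directions that would correct it.

Scieur, Liu, Pumir and Boumal (2020) fit a symmetric matrix to many secant equations by regularized least squares, with stochastic optimization as a motivation. Their convergence theorem requires a quadratic objective, exact gradients and no regularization. Their robustness result bounds the perturbation of one matrix. They leave open whether the method converges under noise.

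In this paper we prove that it does, once two suggestions from their discussion are adopted: averaging, and a semidefinite constraint. It is then asymptotically as good as (1).

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|x\|_A^2=x^TAx$. A bar denotes a running mean, as in $\bar x_k=\frac1{k+1}\sum_{i=0}^kx_i$. With $c_i=\sqrt{i/(i+1)}$, set
$$s_i=c_i(x_i-\bar x_{i-1}),\quad y_i=c_i(g_i-\bar g_{i-1}),\quad \Delta X_k=[s_1,\dots,s_k],\quad \Delta G_k=[y_1,\dots,y_k].$$
Thus $\Delta X_k$ is $[x_0,\dots,x_k]$ times the Helmert matrix, whose columns form an orthonormal basis of $\mathbf 1^\perp$. In particular $\Delta X_k\Delta X_k^T=\sum_{i\le k}(x_i-\bar x_k)(x_i-\bar x_k)^T$.

We write $\mathbb E_k$ for expectation given $\xi_0,\dots,\xi_k$. Throughout, $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\kappa=L/\mu$ and $f_\star=f(x_\star)$.

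### 1.2 Related work

Several methods attain the covariance of (1). Stochastic Newton methods use a Hessian oracle (see Godichon-Baggioni et al., 2026). Ruppert (1985), Wei (1987) and Spall (2000) estimate the Hessian from evaluations at deliberately perturbed points. Polyak and Juditsky (1992) average the iterates of a method with slowly decreasing steps, whose query points converge at a slower rate.

Stochastic quasi-Newton methods use gradient pairs on a common sample (Schraudolph et al., 2007), Hessian-vector products (Byrd et al., 2016) or growing batches (Bollapragada et al., 2018). Noisy secant equations are treated by regression or penalization in Hennig (2013), Irwin and Haber (2023) and Ko et al. (2026). We know of no proof, for $d>1$, that a secant method attains the optimal covariance from single gradients at its own iterates.

#### 1.2.1 Multisecant methods

On exact quadratics, multisecant methods and Anderson acceleration are Krylov methods (Walker and Ni, 2011). The perturbation analyses of Scieur et al. (2018) and Wei et al. (2023) recover the Krylov rate as the perturbation vanishes. The explicit bounds of Barré et al. (2020) reach the Chebyshev rate for perturbations that are exponentially small in the memory.

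#### 1.2.2 Iterated least squares

Anderson and Taylor (1976) proposed to find the root of a noisy scalar affine function by fitting a line to all observations and querying its root. Lai and Robbins (1982) showed that this rule can fail, and that it becomes efficient if the slope is confined to a known interval not containing zero. Lai and Robbins (1981) treat least-squares slopes for nonlinear scalar functions. These are the closest earlier results.

In one dimension, noise and a bound on the slope force the iterates to spread out. In higher dimension they must spread in every direction. The multivariate procedure of Wei (1987) enforces this by probing.

### 1.3 Contributions

We address two questions.

> *Can a quasi-Newton method learn the Hessian from its own noisy trajectory well enough to match (1)?*
>
> *Can the same method keep the speed of conjugate gradients until noise dominates?*

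Algorithm 1 does both.

- It converges globally on non-quadratic functions, with no line search or step-size schedule (Theorem 1).
- Its matrices converge to $Q$, its last iterate has the optimal covariance, and its cumulative suboptimality has the same leading term as (1). No probing or linear independence assumption is needed (Theorem 2).
- On noisy quadratics it satisfies a finite-time, dimension-free bound that adapts to the spectrum (Theorem 3).

**Organization of the paper.** Section 2 treats general functions and Section 3 treats quadratics. The proofs are in Appendices A–C.

> **Algorithm 1: Averaged Type-I symmetric multisecant method**
>
> **Input:** $x_0$, regularization $\lambda>0$, and any bounds $0<\alpha\le\mu/2$, $\beta\ge L$.
> Let $\mathcal C=\{B=B^T:\alpha I\preceq B\preceq2\beta I\}$.
>
> For $k=0,1,\dots$, query $g_k$ at $x_k$ and set
> $$B_k=\arg\min_{B\in\mathcal C}\ \|B\Delta X_k-\Delta G_k\|^2+\tfrac\lambda2\|B-\beta I\|^2,\qquad x_{k+1}=\bar x_k-B_k^{-1}\bar g_k.\tag{2}$$

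## 2 The Averaged Multisecant Method

### 2.1 Secant Equations as a Regression

The step in (2) is the generalized quasi-Newton step of Scieur et al. (2020, Appendix D) with uniform weights. When the constraint is inactive and $k\le d$, their Theorem 2 gives $B_k$ in closed form. In general, (2) is a strongly convex problem whose data can be stored in $O(d^2)$ memory. We assume that it is solved exactly.

Equivalently, $B_k$ and $b_k=\bar g_k-B_k\bar x_k$ minimize
$$J_k(B,b)=\sum_{i=0}^k\|Bx_i+b-g_i\|^2+\tfrac\lambda2\|B-\beta I\|^2$$
over $\mathcal C\times\mathbb R^d$, and $x_{k+1}$ solves $B_kx+b_k=0$.

Write $x^+=(x,1)\in\mathbb R^{d+1}$, and define
$$W_k=\begin{pmatrix}\frac\lambda2I&0\\0&0\end{pmatrix}+\sum_{i=0}^kx_i^+x_i^{+T},\qquad V_k=\tfrac\lambda2I+\Delta X_k\Delta X_k^T.$$
Translating $\bar x_k$ to the origin makes $W_k$ block diagonal. Hence $\det W_k=(k+1)\det V_k$ and
$$x^{+T}W_k^{-1}z^+=\tfrac1{k+1}+(x-\bar x_k)^TV_k^{-1}(z-\bar x_k).\tag{3}$$
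For $k\ge1$, the *leverage* $\gamma_k=x_k^{+T}W_k^{-1}x_k^+$ equals $1-\det W_{k-1}/\det W_k$. It is known before $\xi_k$ is drawn, and
$$\Gamma_n:=\sum_{k=1}^n\gamma_k\ \le\ \mathcal I_n:=\log\frac{\det W_n}{\det W_0}=\log(n+1)+\log\det(2V_n/\lambda).\tag{4}$$

### 2.2 Global Convergence

The noise may grow with the distance to the solution, as it does for minibatch gradients.

**Theorem 1.** *Suppose that $\mathbb E_{k-1}\xi_k=0$ and $\mathbb E_{k-1}\|\xi_k\|^4\le\sigma^4(1+\|x_k-x_\star\|^2)^2$. For every input of Algorithm 1, almost surely,*
$$\sum_{k\le n}\|x_k-x_\star\|^2=O(\log n),\qquad \|x_n-x_\star\|^2=O\Big(\frac{\log n}n\Big).$$

The fitted model predicts a zero gradient at each new iterate, so its prediction error is $g_k$. Least squares predicts almost as well as the fixed model $\mu(x-x_\star)$. By strong convexity, that model beats the zero prediction unless $x_k$ is close to $x_\star$.

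### 2.3 Hessian Recovery and Asymptotic Optimality

Our main result is the following.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\nabla f$ is differentiable at $x_\star$ with derivative $Q$. Suppose also that $\mathbb E_{k-1}[\xi_k\xi_k^T]$ converges to a fixed $\Sigma\succ0$ almost surely on the event $x_k\to x_\star$. Then:*

1. *$B_k\to Q$ almost surely.*
2. *$\sqrt k\,(x_k-x_\star)$ converges in distribution to $\mathcal N(0,Q^{-1}\Sigma Q^{-1})$.*
3. *Almost surely,*
$$\frac1{\log n}\sum_{k\le n}\big(f(x_k)-f_\star\big)\to\tfrac12\operatorname{tr}(Q^{-1}\Sigma).$$

None of these limits depends on $\alpha$, $\beta$ or $\lambda$. Averaging is essential: the step $x_{k+1}=x_k-B_k^{-1}g_k$ has length at least $\|g_k\|/(2\beta)$, which does not tend to zero.

The difficulty is that $V_n$ has trace only $O(\log n)$, and every direction must receive a fixed share of it. We first show that $B_k$ varies slowly on the time scale $\log k$, whether or not it is accurate. A slowly varying invertible matrix cannot cancel the fluctuations of $\bar g_k$ in any direction. The noise therefore provides the exploration.

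## 3 Rate of Convergence on Noisy Quadratics

Let $f$ be quadratic, with Hessian eigenvalues $L=L_1\ge\dots\ge L_d=\mu$. For a horizon $N\ge1$, set
$$F(x)=2(f(x)-f_\star),\quad \Phi=F(x_0)+\frac{\beta\lambda}2,\quad \Lambda=\log\frac{18N\Phi}{\mu\lambda},\quad \varepsilon_\lambda=\frac{\beta^2\lambda}\mu .$$
For $0<\varepsilon\le\Phi$, define
$$n(\varepsilon)=\min_{r,l\ge0,\ r+l<d}\Big\{r+\sqrt{L_{r+1}/L_{d-l}}\,\Big(\log\frac{2\Phi}\varepsilon+l\log\frac{2\beta}\mu\Big)\Big\}.$$
This has the form of the classical bound for exact conjugate gradients with $r$ large and $l$ small outlying eigenvalues (Axelsson and Lindskog, 1986).

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that $\mathbb E_{k-1}\xi_k=0$, and that $\mathbb E_{k-1}\|\xi_k\|^2\le\sigma^2$ whenever $F(x_k)\le\Phi$. Let $p\in(0,1)$ and*
$$\beta\ge CL\kappa^{1/4}\sqrt\Lambda,\qquad \lambda\ge\frac{C\kappa\Lambda^3\sigma^2}{p\,\mu\beta}.$$
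*With probability at least $1-p$, the eigenvalue constraint is inactive for all $k<N$, and $F(x_N)\le\varepsilon$ for every $\varepsilon\in(0,\Phi]$ such that*
$$N\ge C\Lambda\Big(\frac{n(\varepsilon)}{\log(2+\varepsilon/\varepsilon_\lambda)}+\frac{\varepsilon_\lambda}\varepsilon\Big).\tag{5}$$

With suitable parameters, and up to logarithms, the complexity is $n(\varepsilon)+\kappa^{9/4}\sigma^2/(p\mu\varepsilon)$.

If $\varepsilon_\lambda\le\varepsilon^2\mu^2/(18N\beta^2\Phi)$, then $\Lambda\le2\log(\varepsilon/\varepsilon_\lambda)$ and $O(n(\varepsilon))$ steps suffice. Polynomially small noise and regularization therefore cost only a constant factor in this bound.

Theorems 1 and 2 hold for all parameter values. A run tuned for Theorem 3 thus needs no retuning to become asymptotically optimal.

## 4 Discussion and Future Directions

Theorems 1 and 2 are asymptotic. Since $V_n$ grows only like $\log n$, the Hessian is learned slowly, and a large $\lambda$ can delay the efficient regime for a long time.

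Theorem 3 is limited to quadratics. It needs $\beta$ to overestimate $L$, and its noise term is not optimal in $\kappa$ or $p$. A finite-time bound with the constant of Theorem 2 remains open.

All three results use the full history. We do not know whether limited memory suffices, or whether the constraint can be dropped from Theorems 1 and 2.

## A Proof of Theorem 1

The algorithm commutes with translations, so we take $x_\star=0$ in all proofs. In Appendices A and B, $O$ and $o$ hold almost surely, with possibly random constants. Put $S_n=\sum_{k\le n}\|x_k\|^2$.

We use a standard fact (Hall and Heyde, 1980, Chapter 2).

**(M)** Let $Z_n=\sum_{k\le n}d_k$ with $\mathbb E_{k-1}d_k=0$, and let $\langle Z\rangle_n=\sum_{k\le n}\mathbb E_{k-1}\|d_k\|^2$. Almost surely, $Z_n$ converges if $\langle Z\rangle_\infty<\infty$, and
$$\|Z_n\|^2=O\big((1+\langle Z\rangle_n)\log^2(2+\langle Z\rangle_n)\big).$$

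**Step 1: polynomial growth.** From (2) and $B_k\succeq\alpha I$,
$$\|x_{k+1}\|\le(1+L/\alpha)\sqrt{S_k/(k+1)}+\|\bar\xi_k\|/\alpha.\tag{6}$$
Also $\mathbb E\|\bar\xi_k\|^2\le\sigma^2(k+1+\mathbb ES_k)/(k+1)^2$. Hence $1+\mathbb ES_{k+1}\le(1+\frac C{k+1})(1+\mathbb ES_k)$ for some constant $C$, and $\mathbb ES_k$ grows at most polynomially.

Markov's inequality and Borel–Cantelli give $\log(1+S_k)=O(\log k)$. By (4), and by (6) with (M) applied to $\sum\xi_i$,
$$\Gamma_n=O(\log n),\qquad \|x_k\|^2=O\Big((1+S_{k-1})\frac{\log^2(k+1)}k\Big).\tag{7}$$

**Step 2: comparison with a fixed model.** We use the usual regret inequality for recursive least squares (Lai and Wei, 1982; Guo, 1995; Azoury and Warmuth, 2001).

Let $J_k^*$ be the constrained minimum of $J_k$, and let $h=x_k^{+T}W_{k-1}^{-1}x_k^+$. Since $B_{k-1}x_k+b_{k-1}=0$, every feasible $(B,b)$ satisfies
$$J_{k-1}(B,b)-J_{k-1}^*\ge\big\|[B-B_{k-1},\,b-b_{k-1}]W_{k-1}^{1/2}\big\|^2\ge\|Bx_k+b\|^2/h.$$
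Therefore
$$J_k^*-J_{k-1}^*\ge\min_v\big\{\|v\|^2/h+\|v-g_k\|^2\big\}=(1-\gamma_k)\|g_k\|^2.$$
Sum over $k$, and use $J_n^*\le J_n(\mu I,0)$ and $x^T\nabla f(x)\ge\mu\|x\|^2$. This gives
$$\mu^2S_n+2\mu\sum_{k=1}^n\xi_k^Tx_k\le\sum_{k=1}^n\gamma_k\|g_k\|^2+O(1).\tag{8}$$

**Step 3: absorbing the errors.** The series $\sum\|x_k\|^2/(1+S_k)^2$ converges by comparison with an integral, and $\sum\|x_k\|^4/(1+S_k)^2$ converges by (7). So $\sum\xi_k^Tx_k/(1+S_k)$ converges by (M). Kronecker's lemma gives $\sum_{k\le n}\xi_k^Tx_k=o(S_n)+O(1)$.

Let $\zeta_k=\|g_k\|^2/(1+\|x_k\|^2)$. Its conditional second moments are bounded, so (M) and (7) give $\sum_{k\le n}\gamma_k\zeta_k=O(\log n)$. Now (7) and (8) yield
$$1+S_n\le O(\log n)+\sum_{k=1}^nt_k(1+S_{k-1}),\qquad 0\le t_k=O\Big(\gamma_k\zeta_k\frac{\log^2(k+1)}k\Big).$$
Partial summation shows that $\sum t_k<\infty$. The discrete Gronwall inequality then gives $S_n=O(\log n)$, and $x_k\to0$ by (7).

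**Step 4: the last iterate.** The truncated noise $\xi_k\mathbf 1\{\|x_k\|\le1\}$ differs from $\xi_k$ only finitely often. It is centered and has bounded conditional fourth moments. From here to the end of Appendix B, $\xi_k$ denotes this truncated noise.

Burkholder's inequality gives $\mathbb E\max_{k\le2^j}\|\sum_{i\le k}\xi_i\|^4=O(4^j)$. Markov's inequality at level $2^{j/2}j^{1/3}$ and Borel–Cantelli yield
$$k\|\bar\xi_k\|^2=O\big((\log k)^{2/3}\big).\tag{9}$$
Truncation changes $\bar\xi_k$ by $O(1/k)$, so (6) completes the proof. ∎

## B Proof of Theorem 2

By Theorem 1 and differentiability at the minimizer,
$$g_k=Qx_k+\xi_k+r_k,\qquad \|r_k\|=o(\|x_k\|).$$
Since $\bar g_k=-B_ks_{k+1}/c_{k+1}$ and $\sum_{k\le n}\|s_k\|^2\le S_n$, we also have
$$R_n:=\sum_{k\le n}\big(\|\bar g_k\|^2+\|x_{k+1}\|^2+\|s_{k+1}\|^2\big)=O(\log n).$$

### B.1 The estimate varies slowly

Fix $\delta>0$. Let $\tau_0=0$, and let $\tau_{m+1}$ be the first $k>\tau_m$ with $\|B_k-B_{\tau_m}\|>\delta$. Let $U_n$ count the $m\ge1$ with $\tau_m\le n$.

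**Lemma 1.** *Almost surely, $U_n=o(\log n)$.*

*Proof.* Let $t\le i<j$ and $D=B_j-B_i$. Adding the optimality conditions of (2) at times $i$ and $j$ gives
$$\|DV_j^{1/2}\|^2\le\Big\langle D,\sum_{i<k\le j}(y_k-B_is_k)s_k^T\Big\rangle.$$
As $\frac\lambda2I\preceq V_t\preceq V_j$, it follows that
$$\sqrt{\lambda/2}\,\|B_j-B_i\|\le\Big\|\sum_{i<k\le j}(y_k-B_is_k)s_k^TV_t^{-1/2}\Big\|.\tag{10}$$
Moreover, uniformly in $i$,
$$y_k-B_is_k=c_kg_k+(B_{k-1}-B_i)s_k=c_k\xi_k+O(\|x_k\|+\|s_k\|).$$

Divide time into epochs. Set $t_1=0$, and let $t_{e+1}$ be the first $k$ with $\det V_k>2\det V_{t_e}$. Since $\|V_n\|=O(\log n)$, only $e_n=O(\log\log n)$ epochs start by time $n$.

For $t_e<k<t_{e+1}$, put $h_k=V_{t_e}^{-1/2}s_k$. Within each epoch $\sum\|h_k\|^2\le1$, because $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$.

Let $Z_{m,e}$ be the sum of $c_k\xi_kh_k^T$ over $k\in(\tau_m,\tau_{m+1}]\cap(t_e,t_{e+1})$. Both $h_k$ and membership of $k$ in this set are determined before $\xi_k$ is drawn. Orthogonality of martingale increments therefore bounds $\mathbb E\sum_m\|Z_{m,e}\|^2$ uniformly in $e$. Hence $\sum_ee^{-2}\sum_m\|Z_{m,e}\|^2<\infty$ almost surely, and
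$$\sum_{e\le e_n}\sum_m\|Z_{m,e}\|^2=O(e_n^2).$$

All but at most $e_n$ of the completed intervals $I=(\tau_m,\tau_{m+1}]$ lie inside some $(t_e,t_{e+1})$. For these, (10) gives
$$\delta\sqrt{\lambda/2}\le\|Z_{m,e}\|+O\Big(\sqrt{\textstyle\sum_I(\|x_k\|^2+\|s_k\|^2)}\sqrt{\textstyle\sum_I\|h_k\|^2}\Big).$$
Summing and applying Cauchy–Schwarz, we get $U_n=O(e_n+e_n\sqrt{U_n}+\sqrt{e_nR_n})$. Thus $U_n=O(e_n^2+\sqrt{e_n\log n})=o(\log n)$. ∎

### B.2 Every direction is explored

**Lemma 2.** *Almost surely, $\liminf_n\lambda_{\min}(V_n)/\log n>0$.*

*Proof.* Fix a unit vector $u$ and $\delta>0$. For $\tau_m\le k<\tau_{m+1}$, put $w_k=B_{\tau_m}^{-1}u$, so that $1/(2\beta)\le\|w_k\|\le1/\alpha$. Define
$$Y_k=\sqrt{k+1}\,w_k^T\bar g_k,\qquad Y_k'=\sqrt{k+2}\,w_k^T\bar g_{k+1},\qquad A_n=\sum_{k\le n}\frac{Y_k^2}{k+1}.$$
Then $Y_k'-Y_k=\omega_k+d_k$, where
$$\omega_k=\frac{w_k^T\xi_{k+1}}{\sqrt{k+2}},\qquad d_k=O\Big(\frac{\|\bar g_k\|+\|x_{k+1}\|}{\sqrt{k+1}}\Big).$$
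Taylor's formula gives
$$\cos Y_k-\cos Y_k'=(\omega_k+d_k)\sin Y_k+\tfrac12(\omega_k+d_k)^2\cos Y_k+O(|\omega_k|^3+|d_k|^3).$$
We sum over $k\le n$ and bound the terms.

- The left side telescopes, except when $k+1$ is one of the $\tau_m$. Its sum is $o(\log n)$ by Lemma 1.
- By (M), $\sum\omega_k\sin Y_k=o(\log n)$.
- By (M), both $\sum(\omega_k^2-\mathbb E_k\omega_k^2)$ and $\sum(\omega_k^2-\mathbb E_k\omega_k^2)\cos Y_k$ converge.
- The series $\sum|\omega_k|^3$ has finite expectation, and $\sum d_k^2<\infty$ because $R_n=O(\log n)$. In particular $\sum_{k\le n}|\omega_kd_k|=O(\sqrt{\log n})$.
- By Cauchy–Schwarz, $\sum|d_k\sin Y_k|=O(\sqrt{A_nR_n})$.

Since $\Sigma\succ0$, the numbers $(k+1)\mathbb E_k\omega_k^2$ eventually lie between two positive constants. Using $\cos Y\ge1-Y^2/2$ and $A_n\le R_n/\alpha^2$, we obtain
$$\log n\le C\sqrt{A_nR_n}+o(\log n),$$
where $C$ does not depend on $u$ or $\delta$. Hence $\liminf A_n/\log n\ge c$ for a random $c>0$ that does not depend on them either.

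Now $\|w_k-B_k^{-1}u\|\le\delta/\alpha^2$ and $B_k^{-1}\bar g_k=-s_{k+1}/c_{k+1}$. Therefore
$$A_n\le4u^TV_{n+1}u+2\delta^2R_n/\alpha^4.$$
Letting $\delta\to0$ along a sequence gives $\liminf u^TV_nu/\log n\ge c/4$. This holds simultaneously for a countable dense set of unit vectors $u$. The matrices $V_n/\log n$ are bounded, so all their limit points dominate $(c/4)I$. ∎

### B.3 Conclusion

**Part 1.** Since $Q\in\mathcal C$, the optimality condition of (2) gives $\|(B_n-Q)V_n^{1/2}\|^2\le\langle B_n-Q,E_n\rangle$, where
$$E_n=\sum_{i\le n}\xi_ix_i^T-(n+1)\bar\xi_n\bar x_n^T+\sum_{i\le n}r_i(x_i-\bar x_n)^T+\tfrac\lambda2(\beta I-Q).$$
The first term is $o(\log n)$ by (M). So is the second, by (9) and $(n+1)\|\bar x_n\|^2\le S_n$. The third has norm at most $(S_n\sum_{i\le n}\|r_i\|^2)^{1/2}=o(\log n)$. By Lemma 2,
$$\|B_n-Q\|\le\|E_n\|/\lambda_{\min}(V_n)\to0.$$

**Part 2.** Let $m_k=\frac1{k+1}\sum_{i\le k}\|x_i\|$. Lemma 2 implies $\sum\|x_i\|=\infty$, so $\|\bar r_k\|=o(m_k)$. From (2) and part 1,
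$$x_{k+1}+Q^{-1}\bar\xi_k=(Q^{-1}-B_k^{-1})\bar g_k-Q^{-1}\bar r_k=o(m_k+\|\bar\xi_k\|).\tag{11}$$
For large $k$ this gives $\|x_{k+1}\|\le m_k/4+2\|\bar\xi_k\|/\mu$. Insert this in $(k+2)m_{k+1}=(k+1)m_k+\|x_{k+1}\|$ and iterate:
$$(k+1)m_k=O\Big(k^{1/4}\Big(1+\sum_{i<k}(i+1)^{-1/4}\|\bar\xi_i\|\Big)\Big).$$
The sum has expectation $O(k^{1/4})$, so $\sqrt k\,m_k$ is bounded in probability. By (11), $\sqrt k(x_{k+1}+Q^{-1}\bar\xi_k)\to0$ in probability.

The conditional covariances of $\xi_k$ converge to $\Sigma$, and the fourth moments are bounded. The martingale central limit theorem gives $\sqrt k\,\bar\xi_k\Rightarrow\mathcal N(0,\Sigma)$, which proves part 2.

**Part 3.** Sum the identity
$$c_k^2\bar\xi_{k-1}\bar\xi_{k-1}^T=\frac{\xi_k\xi_k^T}{k+1}+c_k^2\big(\bar\xi_{k-1}\xi_k^T+\xi_k\bar\xi_{k-1}^T\big)+\big[k\bar\xi_{k-1}\bar\xi_{k-1}^T-(k+1)\bar\xi_k\bar\xi_k^T\big]$$
over $1\le k\le n$. By (M), the first term sums to $\Sigma\log n+o(\log n)$, and the second to $o(\sum_{k<n}\|\bar\xi_k\|^2)+O(1)$. The bracket telescopes to $o(\log n)$ by (9). Taking traces shows that $\sum_{k<n}\|\bar\xi_k\|^2=O(\log n)$. It follows that
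$$\frac1{\log n}\sum_{k<n}\bar\xi_k\bar\xi_k^T\to\Sigma.$$
Hardy's inequality gives $\sum_{k\le n}m_k^2\le4S_n$. So (11) implies $\frac1{\log n}\sum_{k\le n}x_kx_k^T\to Q^{-1}\Sigma Q^{-1}$. Part 3 follows from $f(x)-f_\star=\frac12x^TQx+o(\|x\|^2)$. ∎

## C Proof of Theorem 3

Here $F(x)=x^TQx$, the noise is not truncated, and $C$ denotes absolute constants. Set
$$\rho=\beta\lambda/2,\qquad\chi=2\beta/\mu,\qquad\eta^2=1/(32\Lambda\sqrt\kappa).$$
Note that $\eta\le1/8$ and $\rho\chi=\varepsilon_\lambda$. Define
$$K_k(x,z)=\rho\,x^{+T}W_k^{-1}z^+,\quad K_k(x)=K_k(x,x),\quad M_k=\rho V_k^{-1}\preceq\beta I,\quad A_k=Q+M_k,$$
and let $D_k=K_k(x_{k+1})$ and $a_k=\rho+D_k$. The Sherman–Morrison formula and (3) give $\gamma_{k+1}=D_k/a_k$ and
$$K_k(x)-K_{k+1}(x)=\frac{K_k(x,x_{k+1})^2}{a_k},\qquad M_k-M_{k+1}=\beta v_kv_k^T,\quad v_k=\frac{M_k(x_{k+1}-\bar x_k)}{\sqrt{\beta a_k}}.\tag{12}$$

Let $z_k$ minimize $F+K_k$, with minimum $\varphi_k$. Then
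$$Qz_k+M_k(z_k-\bar x_k)=0,\qquad F(x)+K_k(x)=\varphi_k+\|x-z_k\|_{A_k}^2.\tag{13}$$
The sequence $\varphi_k$ is nonincreasing, and $\rho/(k+1)\le\varphi_k\le\Phi$.

Call step $k$ *greedy* if $\|x_{k+1}-z_k\|_{A_k}^2\le\eta^2D_k$. By (13), a greedy step satisfies $F(x_{k+1})\le\varphi_k$.

### C.1 The symmetric update is greedy

Let $\Delta\Xi_k=\Delta G_k-Q\Delta X_k$, and measure the noise by
$$\nu_k^2=\Big\|\sum_{i\le k}\xi_ix_i^{+T}W_k^{-1/2}\Big\|^2=(k+1)\|\bar\xi_k\|^2+\|\Delta\Xi_k\Delta X_k^TV_k^{-1/2}\|^2.$$

**Lemma 3.** *If $L/\beta\le\eta/2$ and $\nu_k^2\le\eta^2\mu\rho/4$, then the eigenvalue constraint is inactive and step $k$ is greedy.*

*Proof.* Drop the index $k$. By the normal equations, the minimizer over all symmetric matrices is $B=Q+E+Z$, where
$$EV+VE=\lambda(\beta I-Q),\qquad ZV+VZ=\Delta\Xi\Delta X^T+\Delta X\Delta\Xi^T.$$
The formula $E=\lambda\int_0^\infty e^{-tV}(\beta I-Q)e^{-tV}dt$ gives $(1-L/\beta)M\preceq E\preceq M$.

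Taking the inner product of the second equation with $Z$ gives $\|ZV^{1/2}\|\le\|\Delta\Xi\Delta X^TV^{-1/2}\|$. So, for every vector $s$,
$$\|Zs\|\le\nu\|s\|_M/\sqrt\rho,\qquad \|\bar\xi+Zs\|\le\nu\sqrt{K(\bar x+s)/\rho}.$$
It follows that $(1-\eta)A\preceq B\preceq(1+\eta)A$. Hence $B\in\mathcal C$.

For $s=x_{k+1}-\bar x$, the equation $\bar g+Bs=0$ and (13) give
$$A(x_{k+1}-z_k)=(M-E)s-(\bar\xi+Zs).$$
The $A^{-1}$-norm of the right side is at most $(L/\beta+\nu/\sqrt{\mu\rho})\sqrt{D_k}\le\eta\sqrt{D_k}$. ∎

### C.2 Greedy steps explore few directions

We first record three consequences of (12) and (13). For $i\le k$,
$$\varphi_i-\varphi_k=K_i(z_i)-K_k(z_i)+\|z_i-z_k\|_{A_k}^2.\tag{14}$$
Next, $K_k(0,z_k)=\varphi_k$ and $\sqrt{K_k(0)}\le\sqrt{K_k(z_k)}+\sqrt{\beta F(z_k)/\mu}$. By Cauchy–Schwarz,
$$K_k(0)\le\chi\varphi_k,\qquad K_k(z_k)\ge\varphi_k/\chi.\tag{15}$$
Finally, a greedy step satisfies $|K_k(q,x_{k+1})-K_k(q,z_k)|\le\eta\sqrt{K_k(q)D_k}$ for every $q$. Hence
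$$\frac{K_k(q,z_k)^2}{a_k}\le2\big(K_k(q)-K_{k+1}(q)\big)+2\eta^2K_k(q)\gamma_{k+1}.\tag{16}$$

**Lemma 4.** *Let $1\le T\le N$. If steps $0,\dots,T-1$ are greedy and $\varphi_{T-1}\ge\varepsilon$, then $\mathcal I_T\le C\Lambda\,n(\varepsilon)$.*

*Proof.* Take $r,l$ attaining $n(\varepsilon)$, and put $\mu'=L_{d-l}$ and $\kappa'=L_{r+1}/\mu'\in[1,\kappa]$. Let $\mathcal T$ and $\mathcal L$ be spanned by the top $r$ and the bottom $l$ eigenvectors of $Q$. Write $P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. Define
$$H_k(x,z)=x^TQP_{\mathcal L^\perp}z+K_k(x,z),\qquad\psi_k=H_k(z_k,z_k)\ge\varphi_k/\chi.$$

Split $\{0,\dots,T-1\}$ into consecutive phases. A phase starting at $i$ contains those $k\ge i$ with $\varphi_i-\varphi_k\le\psi_i/9$. Let $m$ be the number of phases.

*Step 1: counting phases.* On $\mathcal L\times\mathbb R$, define the positive definite quadratic forms
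$$\Psi_k(x,t)=\frac{F(x)}\chi+\min_{h\perp\mathcal L}\Big\{F(h)+\rho\,\|(x+h,t)\|^2_{W_k^{-1}}\Big\}.$$
They are nonincreasing in $k$, and
$$\varphi_k=\min_{x\in\mathcal L}\{(1-1/\chi)F(x)+\Psi_k(x,1)\}.$$
For $k=i$, this minimum is attained at $q=P_{\mathcal L}z_i$, where $\Psi_i(q,1)=F(q)/\chi+\psi_i\le2\psi_i$.

If $\Psi_j\succeq\frac{18}{19}\Psi_i$, then
$$\varphi_j\ge\varphi_i+\min_{h\in\mathcal L}\Big\{\Psi_i(h,0)-\tfrac1{19}\Psi_i(q+h,1)\Big\}\ge\varphi_i-\tfrac1{18}\Psi_i(q,1)\ge\varphi_i-\frac{\psi_i}9.$$
So $\det\Psi_k$ is multiplied by at most $18/19$ between consecutive phase starts.

This determinant is the product of $\min_x\Psi_k(x,1)$ and the determinant of $\Psi_k(\cdot,0)$. The first factor lies in $[\varphi_k/\chi,\varphi_k]$, and equals $\varphi_k$ if $l=0$. The eigenvalues of $\Psi_k(\cdot,0)$ lie in $[\mu/\chi,2\beta]$. Thus $\det\Psi_0/\det\Psi_{T-1}\le\chi^{3l}\Phi/\varepsilon$, and
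$$m\le1+19\big(\log(\Phi/\varepsilon)+3l\log\chi\big).\tag{17}$$

*Step 2: a bound within one phase.* Fix a phase starting at $i$. Write $\psi=\psi_i$ and $q=P_{\mathcal L}z_i$, and let $\Gamma'$ be the sum of $\gamma_{k+1}$ over the phase.

Since $z_i-q\perp\mathcal L$, (13) gives $K_k(q,z_k)=H_k(q,z_k)=H_k(z_i,z_k)$. For $k$ in the phase, (14) gives $H_k(z_i,z_i)\in[8\psi/9,\psi]$ and $\|z_k-z_i\|_{A_k}^2\le\psi/9$. By Cauchy–Schwarz,
$$K_k(q,z_k)\ge\tfrac89\psi-\tfrac13\psi\ge\psi/2.$$
Also $\sqrt{K_i(q)}\le\sqrt{K_i(z_i)}+\sqrt{\beta F(z_i-q)/\mu'}$, so $K_i(q)\le2\beta\psi/\mu'$. Summing (16) over the phase yields
$$\sum_k\frac1{\beta a_k}\le\frac{16(1+\eta^2\Gamma')}{\mu'\psi}.\tag{18}$$

*Step 3: the effective dimension.* By (12), $\sum_{k<T}v_kv_k^T=I-M_T/\beta\preceq I$. We bound its trace $d_{\rm eff}=\sum_{k<T}\|v_k\|^2$.

Split each phase into consecutive blocks with $3\le\sum\|v_k\|^2\le4$, and a remainder with sum below 3. Call a block *bad* if
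$$\sum\big(\|P_{\mathcal T}v_k\|^2+2\eta^2\gamma_{k+1}\big)>1,$$
and *good* otherwise. There are at most $r+2\eta^2\Gamma_T$ bad blocks in total.

Consider a good block $\{b,\dots,e\}$. Let $\Pi$ project onto the orthogonal complement of $\mathcal T+\operatorname{span}\{Qz_b\}$. By (14), for $k$ in the block,
$$\|\Pi Qz_k\|^2=\|\Pi Q(z_k-z_b)\|^2\le L_{r+1}(\varphi_b-\varphi_e).$$
By (13), $\sqrt{\beta a_k}\,v_k=-Qz_k+M_k(x_{k+1}-z_k)$. Greediness therefore gives
$$\|\Pi v_k\|^2\le\frac{2L_{r+1}(\varphi_b-\varphi_e)}{\beta a_k}+2\eta^2\gamma_{k+1}.$$
Moreover $\sum\|(I-\Pi)v_k\|^2\le1+\sum\|P_{\mathcal T}v_k\|^2$. Since the block is good and $\sum\|v_k\|^2\ge3$,
$$1\le2L_{r+1}(\varphi_b-\varphi_e)\sum_{k=b}^e\frac1{\beta a_k}.$$

Take square roots and sum over the good blocks of the phase. Their decreases $\varphi_b-\varphi_e$ total at most $\psi/9$. By Cauchy–Schwarz and (18), there are at most $2\sqrt{\kappa'}(1+\eta^2\Gamma')$ such blocks. Adding over all phases,
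$$d_{\rm eff}\le4r+16\sqrt{\kappa'}\,(m+\eta^2\Gamma_T).\tag{19}$$

*Step 4: closing the estimate.* Let $\theta_j$ be the eigenvalues of $2\Delta X_T\Delta X_T^T/\lambda$, so that $d_{\rm eff}=\sum_j\theta_j/(1+\theta_j)$. All iterates up to time $T$ satisfy $F\le\Phi$. Hence $1+\theta_j\le6N\Phi/(\mu\lambda)$, and
$$\log(1+\theta_j)\le\frac{\theta_j}{1+\theta_j}\big(1+\log(1+\theta_j)\big)\le\frac{\Lambda\theta_j}{1+\theta_j}.$$
By (4), $\Gamma_T\le\mathcal I_T\le\Lambda(1+d_{\rm eff})$. Insert (19) and use $16\Lambda\sqrt{\kappa'}\eta^2\le1/2$ to get
$$\mathcal I_T\le2\Lambda\big(1+4r+16\sqrt{\kappa'}\,m\big).$$
The lemma follows from (17). ∎

The choice $\varepsilon=\rho/N$ is always admissible in Lemma 4, and $n(\rho/N)\le\Lambda\sqrt\kappa$. Thus every greedy run of length $T\le N$ satisfies
$$\Gamma_T\le C\Lambda^2\sqrt\kappa.\tag{20}$$

### C.3 Conclusion

**All steps are greedy with high probability.** The assumption on $\beta$ ensures $L/\beta\le\eta/2$. Let $T$ be the first $k<N$ with $\nu_k^2>\eta^2\mu\rho/4$, or $N-1$ if there is none. By Lemma 3, the steps before $T$ are greedy, so $F(x_k)\le\Phi$ for $k\le T$.

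We bound $\nu_k$ as in Lai and Wei (1982). The matrix $W_{k+1}\succeq W_k$ is known before $\xi_{k+1}$ is drawn. Hence, on $\{k<T\}$,
$$\mathbb E_k\nu_{k+1}^2\le\nu_k^2+\sigma^2\gamma_{k+1}.$$
Since $\mathbb E\nu_0^2\le\sigma^2$, (20) gives $\mathbb E\nu_T^2\le C\sigma^2\Lambda^2\sqrt\kappa$. By Markov's inequality, the threshold is crossed with probability at most $C\sigma^2\kappa\Lambda^3/(\mu\beta\lambda)\le p$. Outside this event, Lemma 3 applies to all $N$ steps.

**Counting the steps.** Suppose that all $N$ steps are greedy and $F(x_N)>\varepsilon$. Then $\varphi_k\ge\varepsilon$ for all $k<N$.

Greediness gives $\sqrt{K_k(z_k)}\le2\sqrt{D_k}$, so $D_k\ge\varepsilon/(4\chi)$ by (15). Since $\mathcal I_N=\sum_{k<N}\log(1+D_k/\rho)$, Lemma 4 gives
$$N\log\big(1+\varepsilon/(4\varepsilon_\lambda)\big)\le C\Lambda\,n(\varepsilon).\tag{21}$$

Next apply (16) with $q=0$, divide by $\varphi_k^2$, and use $\varphi_k\ge\max\{\varepsilon,K_k(0)/\chi\}$. Together with (20), this yields
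$$\sum_{k<N}\frac1{a_k}\le2\int_0^\infty\frac{dt}{\max\{\varepsilon,t/\chi\}^2}+\frac{2\chi\eta^2\Gamma_N}\varepsilon\le\frac{C\Lambda\chi}\varepsilon.$$
Since $\gamma_{k+1}+\rho/a_k=1$, we obtain
$$N=\Gamma_N+\rho\sum_{k<N}\frac1{a_k}\le C\Lambda\big(n(\varepsilon)+\varepsilon_\lambda/\varepsilon\big).\tag{22}$$

Use (21) if $\varepsilon\ge\varepsilon_\lambda$, and (22) otherwise. In both cases (5) fails, provided its constant is large enough. This proves Theorem 3. ∎
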